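\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Hel}{D_{\mathrm{Hel}}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1 (#2).}}

\title{Sharp Approximation Rates for Gaussian Mixture Processes\\ with Equal or Shared Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures in which only the component means depend on the input are universal approximators of conditional densities. We determine how many components they need. For compactly supported $\beta$-H\"older densities on $\R^p$ that vary continuously with the input, put $s=\min\{\beta,3\}$. With $K$ continuous means and a common variance, the worst-case error, uniformly over inputs, has exact order $K^{-s/(s+p)}$ if the weights are equal, and exact order
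\[
K^{-1}+\big(K^{-1}(\log K)^{1+p/2}\big)^{s/p}
\]
if they are arbitrary but shared across inputs. These rates hold in total variation, squared Hellinger distance, Kullback--Leibler divergence and $\chi^2$ divergence, and a single target attains all the lower bounds. The term $K^{-1}$ is caused by continuity of the means. We also give an error bound for arbitrary densities, which characterizes the targets that can be approximated at all.
\end{abstract}

\section{Introduction}

A multimodal conditional density can be modeled by a Gaussian mixture whose means move with the input. The Generalized Gaussian Mixture Process (GGMP) of Tekriwal, Risser, Luo and Noack \cite{ggmp} fits each mean with a Gaussian process and, by default, uses one weight vector for all inputs. Its theoretical basis is a universality result. On a compact input domain, a jointly continuous, uniformly tight conditional density on $\R$ is a uniform total variation limit of mixtures with continuous means, equal weights and one variance. That result gives no rate, so it cannot say what the restrictions on the weights cost.

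In this paper, we find that cost up to constant factors. The problem differs from the approximation of a single density in two ways. One list of weights must serve every input. Also, a component cannot jump from one mode to another as the input changes: it must cross the region between them. Our contributions are the following.

\begin{itemize}
\item We find the exact worst-case rate for shared weights, including its logarithmic factor, for every smoothness and output dimension (Theorem~\ref{thm:main}). Sharing the weights multiplies the number of components needed for error $\eps$ by $\log(1/\eps)$. Continuity of the means adds a term of order $1/\eps$.

\item We find the exact rate for equal weights, which is polynomially slower (Theorem~\ref{thm:main}). For $\beta\le3$, arbitrary input-dependent covariance matrices do not improve it (Proposition~\ref{prop:cov}).

\item We prove a quantitative form of the universality result of \cite{ggmp} for all densities on $\R^p$, and replace its hypotheses by a necessary and sufficient condition (Proposition~\ref{prop:general}).
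\end{itemize}

\section{Related Work}

\subsection{Approximation of conditional densities}

Norets \cite{norets} proved Kullback--Leibler (KL) approximation theorems for mixtures of normal regressions. His Section~5 already treats scalar outputs with constant weights and flexible means, under conditions on the conditional quantiles. For input-dependent weights, his Corollary~2.1 gives an exponent approaching $1/(2p)$ under moment and log-derivative conditions; this bound has recently been applied to conditional diffusions \cite{diffusion}. Those hypotheses are not comparable with ours, and the error there is averaged over inputs. We know of no earlier matching upper and lower bounds for input-independent weights and continuous means. Our constructions use the averaged quantile windows from Step~4 of the universality proof in \cite{ggmp}.

\subsection{Finite mixtures and coresets}

For a single density and free weights, Nguyen et al.\ \cite{nguyen} obtain Lebesgue-norm rates for smoothness $\beta\le1$, including $K^{-\beta/(2\beta+p)}$ in $L^2$. Ma, Wu and Yang \cite{mwy} determine how many components approximate a univariate Gaussian location mixture of fixed variance. The factor $\sqrt{\log(1/\eps)}$ per output dimension in our shared-weight rate is the one that appears in their work. Kruijer, Rousseau and van der Vaart \cite{krv} correct the mixing density to reduce smoothing bias, reaching all orders under assumptions on the log-density. We use the first such correction. Our densities may have zeros, which limits the order to three.

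The closest earlier result on equal weights is by Turner, Liu and Rigollet \cite{tlr}. They study uniformly weighted coreset kernel estimators of a single density in $L^2$ and find the exponent $\beta/(\beta+p)$ up to logarithms. Their lower bound is univariate, and their upper bound uses a signed kernel, or a Gaussian kernel when $\beta=1$. It rests on discrepancy methods \cite{pt}; see also \cite{tai}. Those methods do not provide centers that depend continuously on the target. Our equal-weight result provides such centers, has no logarithmic gap, and covers the Gaussian kernel for all $p$ and $\beta$.

\subsection{Splines, quadrature and general position}

We borrow several classical tools. Spline quasi-interpolation is due to de Boor and Fix \cite{dbf}, and de Boor and Daniel \cite{dbd} showed that nonnegative coefficients can limit its order. Lemma~\ref{lem:offsets} combines bounded remainders of Kronecker sequences \cite{haselgrove} with the tent transformation and cosine expansions \cite{hickernell,dnp}. The generic choice in Lemma~\ref{lem:transit} is in the spirit of deformation onto a skeleton \cite{ff}. Lemma~\ref{lem:lower}(ii) adapts the Christoffel-function bound on the weights of a positive quadrature rule.

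\section{Approach}

\subsection{Model and sharp rates}

Let $\X\subset\R^d$ be compact and write $f_x=f(\cdot\mid x)$ for a conditional density on $\R^p$. We approximate it by
\begin{equation}\label{eq:model}
q_x(y)=\sum_{k=1}^K w_k\,\mathcal N\big(y\mid\mu_k(x),\sigma^2I_p\big),
\qquad \mu_k:\X\to\R^p\ \text{continuous},\quad \sigma>0.
\end{equation}
\emph{Shared} weights are any point $w$ of the probability simplex $\Delta^{K-1}$. \emph{Equal} weights are $w_k=1/K$.

The loss $D$ may be total variation $\TV$, squared Hellinger distance $\Hel(f,q)=\int(\sqrt f-\sqrt q)^2$, $D_{\mathrm{KL}}(f\|q)$, $\chi^2(f\|q)$, or
\[
\Dmax(f,q):=\inf\{t\ge0:\ f\le(1+t)q\}.
\]
All five losses satisfy
\begin{equation}\label{eq:losses}
\tfrac12\Hel\le D\le\Dmax .
\end{equation}
Let $E_K^{\mathrm{sh}}(f;D)$ and $E_K^{\mathrm{eq}}(f;D)$ be the infima of $\sup_xD(f_x,q_x)$ over \eqref{eq:model}, with shared and equal weights respectively.

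For $\beta,H>0$, let $\F$ be the set of densities on $\R^p$ that vanish outside $[-1,1]^p$ and have $C^\beta(\R^p)$ norm at most $H$. That is, their derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $H$, and those of top order are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Let $\F(\X)$ be the set of conditional densities for which $x\mapsto f_x$ is an $L^1$-continuous map into $\F$. No smoothness in $x$ is assumed.

\begin{theorem}[Sharp rates]\label{thm:main}
Let $p\ge1$, $\beta>0$ and $s=\min\{\beta,3\}$. For $K\ge2$ put
\[
\eps_K^{\mathrm{eq}}=K^{-s/(s+p)},\qquad
\eps_K^{\mathrm{sh}}=\frac1K+\left(\frac{(\log K)^{1+p/2}}{K}\right)^{s/p}.
\]
The following hold for $\bullet\in\{\mathrm{eq},\mathrm{sh}\}$ and each of the five losses.
\begin{enumerate}
\item[(a)] For every compact $\X\subset\R^d$, every $f\in\F(\X)$ and every $K\ge2$,
\[
E_K^\bullet(f;D)\le C\eps_K^\bullet.
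\]
The weights and variance can be chosen independently of $f$. The constant $C$ depends only on $p,\beta,H$, except that it may also depend on $d$ for shared weights when $p=\beta=1$.
\item[(b)] There are $H_0,c>0$, depending only on $p,\beta$, with the following property. If $H\ge H_0$ and $\X$ contains a line segment, then one $f\in\F(\X)$ satisfies
\[
E_K^\bullet(f;D)\ge c\,\eps_K^\bullet
\]
for all $K\ge2$, both weight schemes and all five losses.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:equal}--\ref{app:lower}. For example, with scalar outputs and $\beta=1,2,3$, the equal-weight rates are $K^{-1/2}$, $K^{-2/3}$ and $K^{-3/4}$. The corresponding shared-weight rates are $K^{-1}(\log K)^{3/2}$, $K^{-1}$ and $K^{-1}$.

The equal-weight construction also applies without smoothness or compact support. Define the third-order modulus
\[
\omega_3(f,\sigma):=\sup_{|h|\le\sigma}\big\|f(\cdot+3h)-3f(\cdot+2h)+3f(\cdot+h)-f\big\|_1 .
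\]

\begin{proposition}[Quantitative universality]\label{prop:general}
For every $K\ge1$ and $\sigma,R>0$ there are maps $\mu_1,\dots,\mu_K$ from the set of all densities on $\R^p$ to $\R^p$, Lipschitz for the $L^1$ metric, such that
\[
\TV\Big(f,\ \frac1K\sum_{k=1}^K\mathcal N(\cdot\mid\mu_k(f),\sigma^2I_p)\Big)
\le C_p\left[\omega_3(f,\sigma)+\int_{|y|_\infty>R}f+\frac{(1+R/\sigma)^p}{K}\right].
\]
Consequently, a conditional density on a compact $\X$ satisfies $E_K^{\mathrm{eq}}(f;\TV)\to0$ if and only if $x\mapsto f_x$ is continuous in $L^1$.
\end{proposition}

The proof is in Appendix~\ref{app:equal}. Joint continuity implies $L^1$ continuity by Scheff\'e's lemma, so this contains the universality result of \cite{ggmp}.

A fitted GGMP has variances that differ between components and inputs. The next result, proved in Appendix~\ref{app:cov}, shows that for $\beta\le3$ this freedom does not change the equal-weight rate.

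\begin{proposition}[Arbitrary covariances]\label{prop:cov}
Let $H\ge H_0(p,\beta)$. For each $K$ there is $f\in\F$ such that, for all means $\mu_k$ and positive definite matrices $\Sigma_k$,
\[
\Hel\Big(f,\ \frac1K\sum_{k=1}^K\mathcal N(\cdot\mid\mu_k,\Sigma_k)\Big)\ge c(p,\beta)\,K^{-\beta/(\beta+p)}.
\]
\end{proposition}

\subsection{Construction}

We first approximate the target by a positive combination of fixed profiles, and then allocate components to the profiles continuously. Let $\varphi$ be the standard Gaussian density on $\R^p$, and let $U$ be the uniform density on $[-\frac12,\frac12]^p$. Put $B=U*U*U$ and $\psi=\varphi*B$. A subscript on a kernel denotes dilation, as in $\psi_\sigma(y)=\sigma^{-p}\psi(y/\sigma)$.

\subsubsection{Positive profiles}

Set $\eta=U*(B-\frac{19}{24}\Delta B)$, a bounded function supported in $[-2,2]^p$. For $i\in\Z^p$ define
\[
\lambda_i(f)=\int f(t)\,\eta(i-t/\sigma)\,dt,\qquad
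\mathcal Qf=\sum_{i\in\Z^p}\lambda_i(f)\,\psi_\sigma(\cdot-\sigma i).
\]
Some coefficients may be negative, but their total is small enough to discard.

\begin{lemma}[Nearly positive quasi-interpolation]\label{lem:spline}
Every density $f$ satisfies $\sum_i\lambda_i(f)=1$ and
\[
\|f-\mathcal Qf\|_1+\sum_i\lambda_i(f)_-\le C_p\,\omega_3(f,\sigma).
\]
If $f\in\F$ and $\sigma\le1$, then $\|f-\mathcal Qf\|_\infty+\omega_3(f,\sigma)\le C\sigma^s$.
\end{lemma}

\subsubsection{Equal weights}

Given sites $\zeta_1,\dots,\zeta_M\in\R^p$ and $a\in\Delta^{M-1}$, let $F_0=0$ and $F_j=a_1+\dots+a_j$. For an interval $J\subset[0,1]$ of positive length, the \emph{window average}
\begin{equation}\label{eq:window}
\bar\zeta(a;J)=\frac1{|J|}\sum_{j=1}^M\big|J\cap(F_{j-1},F_j]\big|\,\zeta_j
\end{equation}
is Lipschitz in $a$. It equals $\zeta_j$ when $J\subset(F_{j-1},F_j]$. For the windows $J_k=(\frac{k-1}n,\frac kn]$, $1\le k\le n$, the sets
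\begin{equation}\label{eq:blocks}
I_j=\{k:J_k\subset(F_{j-1},F_j]\}
\quad\text{are disjoint integer intervals with}\quad |I_j|\ge na_j-2.
\end{equation}
Each site thus receives a block of consecutive components. We give component $k$ a fixed offset, chosen so that every block reproduces $\psi$ with an error that does not grow with its length.

\begin{lemma}[Offsets with bounded remainder]\label{lem:offsets}
There are $z_1,z_2,\ldots\in[-\frac32,\frac32]^p$ such that, for every finite interval $I$ of positive integers and every $y\in\R^p$,
\[
\Big|\sum_{k\in I}\varphi(y-z_k)-|I|\,\psi(y)\Big|\le C_p\,e^{-|y|}.
\]
\end{lemma}

The means are $\mu_k=\bar\zeta(a;J_k)+\sigma z_k$. Each of the $O(\sigma^{-p})$ profiles then costs $O(1/K)$, and we balance this against the bias $\sigma^s$.

\subsubsection{Shared weights}

For shared weights we place components on a finer lattice in $O(\log(1/\eps))$ rounds. Each round covers a fixed fraction of the mass that remains, so later rounds use lighter components. The windows $J_k$ could leave about one component in transit between each pair of sites, which would waste too much weight. The next lemma bounds the number in transit by the number of parameters on which the round depends.

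\begin{lemma}[Few components in transit]\label{lem:transit}
Let $T\subset\R^{d'}$ be compact and let $r:T\to[0,\infty)^M$ be Lipschitz, with $\|r(t)\|_1\ge m>0$ for all $t$. Let $n\ge2M$ and $w=m/(2n)$. For any sites $\zeta_1,\dots,\zeta_M$ there are continuous $\mu_1,\dots,\mu_n:T\to\R^p$ and a Lipschitz $\pi:T\to[0,\infty)^M$ such that, at every $t$,
\[
\pi\le r\ \text{coordinatewise},\qquad
\sum_j\pi_j\delta_{\zeta_j}\le w\sum_k\delta_{\mu_k},\qquad
(n-d')w\le\|\pi\|_1\le nw .
\]
\end{lemma}

A round with remaining mass $m$ needs the target only to accuracy $cm$, which takes $O(m^{-p/s})$ parameters. Heavy components therefore depend on few parameters, whatever the input dimension. The three lemmas above are proved in Appendix~\ref{app:lemmas}.

\subsection{Obstructions}

Let $Q_j=[-j/16,j/16]^p$ for $1\le j\le4$. Fix $C^\infty$ densities $g_0$ and $g_1$, supported in $[-1,-\frac34]^p$ and $[-\frac12,\frac12]^p$ respectively, with $g_1$ equal to a constant $c_1>0$ on $Q_4$. On the input interval $[-1,1]$ define
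\begin{equation}\label{eq:hard}
\begin{aligned}
f_\rho(y)&=(1-\rho)\,g_0(y)+\rho\,g_1(y), &&0\le\rho\le1,\\
f_{-r}(y)&=(1-m(r))\,g_0(y)+r^\beta\sin^2(y_1/r)\,g_1(y),&&0<r\le1,
\end{aligned}
\end{equation}
where $m(r)\le r^\beta$ is the integral of the last term. The functions $r^\beta\sin^2(y_1/r)$ are bounded in $C^\beta$ and tend uniformly to zero as $r\to0$. Hence $f\in\F([-1,1])$ for $H\ge H_0(p,\beta)$.

\begin{lemma}[Constraints on an accurate mixture]\label{lem:lower}
There are positive constants $\eps_0,c_0,c,C$, depending only on $p,\beta$, with the following property. If \eqref{eq:model} and \eqref{eq:hard} satisfy $\sup_x\Hel(f_x,q_x)\le\eps\le\eps_0$, then:
\begin{enumerate}
\item[(i)] $\sigma\le C\eps^{1/s}$ and $\sigma<1/16$.
\item[(ii)] If $\Lambda\ge1$, $0<\rho\le1$ and $e^{2\Lambda^2}\eps\le c_0\rho$, the components with $w_k\le C\rho(\sigma/\Lambda)^p$ have total weight at least $c\rho$.
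\item[(iii)] $\eps\ge1/(4K)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lower}. Part (i) comes from the zeros of $f_{-r}$. Part (ii) says that a plateau of height proportional to $\rho$ needs correspondingly light components. A shared weight vector must supply them for every dyadic $\rho$, which produces the extra logarithm. Part (iii) comes from moving mass from $g_0$ to $g_1$, and it is the only part that uses continuity of the means.

\section{Discussion and Conclusion}

\subsection{Selecting $K$ and the weight scheme}

Table~\ref{tab} restates the rates as component counts. Its first two rows are Theorem~\ref{thm:main}. The last two are by-products of the proof, included for comparison (Appendix~\ref{app:compare}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|l}
\hline
Weights & Means & Components needed\\
\hline
Equal & Continuous & $\eps^{-1}\cdot\eps^{-p/s}$\\
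Shared & Continuous & $\eps^{-1}+\eps^{-p/s}L^{1+p/2}$\\
\hline
Shared & Possibly discontinuous & $\eps^{-p/s}L^{1+p/2}$\\
Input-dependent & Continuous & $\eps^{-p/s}L^{p/2}$\\
\hline
\end{tabular}
\caption{Worst-case number of components for uniform error $\eps$, up to constants, with one common variance and $L=\log(1/\eps)$.}
\label{tab}
\end{table}

Passing from equal to shared weights always saves a power of $1/\eps$. Letting the weights depend on the input saves a further power exactly when $s>p$. In particular, for outputs of dimension three or more it saves only one logarithm.

\subsection{Limitations and future directions}

These are worst-case approximation results. They do not show that the fitting procedure of \cite{ggmp} attains the rates, and they do not address estimation error. The means we construct are continuous but may vary quickly. The sharp rates assume compact support, although Proposition~\ref{prop:general} gives upper bounds for any tail behavior. We have not determined the rates for component-specific covariances, beyond equal weights with $\beta\le3$. Nor do we know whether the dependence of the constant on $d$ at $p=\beta=1$ is necessary.

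\subsection{Summary}

Equal and shared weights are both universal, but they need very different numbers of components. Up to logarithms, the resolution cost $\eps^{-p/s}$ and the cost $\eps^{-1}$ of moving mass in whole components multiply under equal weights and add under shared weights.

\begin{thebibliography}{99}\small
\bibitem{ggmp} V. Tekriwal, M. D. Risser, H. Luo and M. M. Noack. GGMPs: Generalized Gaussian Mixture Processes. arXiv:2603.10442, 2026.
\bibitem{norets} A. Norets. Approximation of conditional densities by smooth mixtures of regressions. \emph{Ann. Statist.} 38:1733--1766, 2010.
\bibitem{diffusion} N. Ishtiaque, S. A. Haque, K. A. Alam and F. Jahara. Universality of Gaussian-mixture reverse kernels in conditional diffusion. arXiv:2604.13470, 2026.
\bibitem{nguyen} H. D. Nguyen, T. Nguyen, J. Westerhout and X. Guo. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.
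\bibitem{mwy} Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\bibitem{krv} W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4:1225--1257, 2010.
\bibitem{tlr} P. Turner, J. Liu and P. Rigollet. A statistical perspective on coreset density estimation. arXiv:2011.04907.
\bibitem{pt} J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. arXiv:1802.01751.
\bibitem{tai} W. M. Tai. Optimal coreset for Gaussian kernel density estimation. \emph{Symposium on Computational Geometry}, 2022.
\bibitem{dbf} C. de Boor and G. J. Fix. Spline approximation by quasiinterpolants. \emph{J. Approx. Theory} 8:19--45, 1973.
\bibitem{dbd} C. de Boor and J. W. Daniel. Splines with nonnegative B-spline coefficients. \emph{Math. Comp.} 28:565--568, 1974.
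\bibitem{haselgrove} C. B. Haselgrove. A method for numerical integration. \emph{Math. Comp.} 15:323--337, 1961.
\bibitem{hickernell} F. J. Hickernell. Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}. Springer, 2002.
\bibitem{dnp} J. Dick, D. Nuyens and F. Pillichshammer. Lattice rules for nonperiodic smooth integrands. arXiv:1211.3799.
\bibitem{ff} H. Federer and W. H. Fleming. Normal and integral currents. \emph{Ann. of Math.} 72:458--520, 1960.
\bibitem{js} H. Johnen and K. Scherer. On the equivalence of the $K$-functional and moduli of continuity and some applications. In \emph{Constructive Theory of Functions of Several Variables}, Lecture Notes in Math. 571, 119--140. Springer, 1977.
\end{thebibliography}

\appendix

\section{Divergences and Smoothness: Background}

Constants $c,C>0$ may change from line to line and depend at most on $p,\beta,H$ unless stated otherwise. We write $u_\pm=\max\{\pm u,0\}$.

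If $f\le(1+t)q$, then $\TV=\int(f-q)_+\le t$ and $\chi^2=\int f^2/q-1\le t$. Together with the standard inequalities $\Hel\le2\TV$ and $\Hel\le D_{\mathrm{KL}}\le\chi^2$, this gives \eqref{eq:losses}. It therefore suffices to prove upper bounds for $\Dmax$ and lower bounds for $\Hel$.

If $\Hel(f,q)\le\eps$ and $u\ge0$ is bounded, the triangle inequality in $L^2(u\,dy)$ gives
\begin{equation}\label{eq:test}
\int uq\le2\int uf+2\|u\|_\infty\eps,\qquad
\int uf\le2\int uq+2\|u\|_\infty\eps .
\end{equation}
Also, a set on which $f$ vanishes has $q$-mass at most $\eps$.

We use the following result of Johnen and Scherer \cite{js}. For $f\in L^1(\R^p)$ and $\sigma>0$ there is $g\in W^{3,1}(\R^p)$ with
\begin{equation}\label{eq:js}
\|f-g\|_1+\sigma^3\|\nabla^3g\|_1\le C_p\,\omega_3(f,\sigma).
\end{equation}

\section{Proofs and Theoretical Results}

\subsection{Proofs of Lemmas~\ref{lem:spline}--\ref{lem:transit}}\label{app:lemmas}

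\begin{proof}[Proof of Lemma~\ref{lem:spline}]\leavevmode
\step{1}{Reproduction of quadratics}
Take $\sigma=1$ and let $P$ be a polynomial of degree at most two. Convolution with $U$, $B$ and $\varphi$ adds to $P$ the constants $\frac1{24}\Delta P$, $\frac18\Delta P$ and $\frac12\Delta P$ respectively. In one variable, the quadratic B-spline satisfies $\sum_ii^jB(y-i)=1,\ y,\ y^2+\frac14$ for $j=0,1,2$. Taking tensor products gives $\sum_iP(i)B(\cdot-i)=P+\frac18\Delta P$. Therefore
\[
\mathcal QP=P+\Big(\frac1{24}+\frac18-\frac{19}{24}+\frac18+\frac12\Big)\Delta P=P.
\]
By scaling, this holds for every $\sigma$.

\step{2}{Approximation}
The integral kernel $\sum_i\eta(i-t/\sigma)\psi_\sigma(y-\sigma i)$ of $\mathcal Q$ is bounded in absolute value by $C\sigma^{-p}e^{-|y-t|/\sigma}$. In particular, $\mathcal Q$ is bounded on $L^1$, uniformly in $\sigma$. If $P_y$ is any polynomial of degree at most two with $P_y(y)=g(y)$, Step~1 gives
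\[
|\mathcal Qg(y)-g(y)|\le C\int\sigma^{-p}e^{-|h|/\sigma}\,|g(y+h)-P_y(y+h)|\,dh.
\]
For $g\in\F$, take the Taylor polynomial of degree $\lceil s\rceil-1$. Its remainder is at most $C|h|^s$, which proves the uniform bound. Third differences annihilate $P_y$ and the support is bounded, so also $\omega_3(g,\sigma)\le C\sigma^s$ for $\sigma\le1$.

For $g\in W^{3,1}$, the quadratic Taylor remainder has $L^1(dy)$ norm at most $C|h|^3\|\nabla^3g\|_1$. Thus $\|\mathcal Qg-g\|_1\le C\sigma^3\|\nabla^3g\|_1$, and \eqref{eq:js} gives $\|\mathcal Qf-f\|_1\le C\omega_3(f,\sigma)$.

\step{3}{An inequality on the line}
We claim that for $A>0$ and nonnegative $g\in C_c^\infty(\R)$,
\begin{equation}\label{eq:line}
\int(Ag''-g)_+\le A(A+3)\int|g'''|.
\end{equation}
Put $r(y)=\frac12\int_{y-1}^{y+1}|g'''|$, so that $\int r=\int|g'''|$. Taylor expansion of $g(y\pm1)\ge0$ yields $|g'|\le g+\frac12g''+r$. Let $A'=A+2$ and $G=\{|g'|<A'g''\}$. A point where $Ag''>g$ has $g''>0$, and either satisfies $g''\le r$ or belongs to $G$. The left side of \eqref{eq:line} is therefore at most $A\int r+A\int_Gg''$.

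Let $W$ be the median of the three functions $-A'(g'')_+$, $g'$ and $A'(g'')_+$. It is Lipschitz and compactly supported. It equals $g'$ on $G$, and one of $\pm A'(g'')_+$ at each point outside $G$. Lipschitz functions have the same derivative almost everywhere on the set where they agree. So $W'=g''$ on $G$, and $|W'|\le A'|g'''|$ almost everywhere outside $G$. From $\int W'=0$ we get $\int_Gg''\le A'\int|g'''|$, which proves \eqref{eq:line}.

\step{4}{Negative coefficients}
By scaling, take $\sigma=1$. Since $\sum_i|\lambda_i(f)|\le C\|f\|_1$ and $\omega_3(\cdot,1)$ is $L^1$-continuous, we may assume that the density $f$ is in $C_c^\infty$. Put $u=f*B\ge0$ and $v=u-\frac{19}{24}\Delta u$. Then $\lambda_i(f)$ is the integral of $v$ over the unit cube centered at $i$. Hence $\sum_i\lambda_i(f)=\int v=1$. Applying \eqref{eq:line} along coordinate lines gives
\[
\sum_i\lambda_i(f)_-\le\int v_-
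\le\frac1p\sum_{j=1}^p\int\Big(\frac{19p}{24}\partial_j^2u-u\Big)_+
\le C\sum_{j=1}^p\|\partial_j^3u\|_1 .
\]
Finally, $\partial_j^3u$ is an average of translates of the unit-step third difference of $f$ in direction $j$. Its $L^1$ norm is therefore at most $\omega_3(f,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offsets}]
For $t=(t^{(1)},t^{(2)},t^{(3)})\in[0,1]^{3p}$, put $z(t)=t^{(1)}+t^{(2)}+t^{(3)}-\frac32\mathbf 1$ and $G_y(t)=\varphi(y-z(t))$. Then $\int_{[0,1]^{3p}}G_y=\psi(y)$. On this cube, the derivatives of $G_y$ of order at most two in each variable are bounded by $Ce^{-|y|}$.

Extend $z$, and hence $G_y$, to continuous functions that are even and $2$-periodic in each variable. The Fourier coefficients of $G_y$ are
\[
c_n(y)=\int_{[0,1]^{3p}}G_y(t)\prod_j\cos(\pi n_jt_j)\,dt,\qquad n\in\Z^{3p}.
\]
For a smooth function $g$ and an integer $k\ne0$,
\[
\int_0^1g(t)\cos(\pi kt)\,dt=\frac{(-1)^kg'(1)-g'(0)-\int_0^1g''(t)\cos(\pi kt)\,dt}{\pi^2k^2}.
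\]
Using this in each variable with $n_j\ne0$ gives $|c_n(y)|\le Ce^{-|y|}b_n$, where $b_n=\prod_j\max\{1,|n_j|\}^{-2}$. In particular, $G_y(t)=\sum_nc_n(y)e^{\mathrm i\pi n\cdot t}$ everywhere.

Let $\alpha$ be uniform on $[0,2]^{3p}$. For $n\ne0$, the expectation of $|\sin(\pi n\cdot\alpha/2)|^{-3/4}$ is finite and does not depend on $n$. Since $\sum_nb_n^{3/4}<\infty$, we can fix $\alpha$ for which the numbers $b_n/|\sin(\pi n\cdot\alpha/2)|$, $n\ne0$, have summable $\frac34$-th powers. These numbers are then summable. Set $z_k=z(k\alpha)$. Summing geometric series gives
\[
\Big|\sum_{k\in I}G_y(k\alpha)-|I|\,c_0(y)\Big|
\le\sum_{n\ne0}\frac{|c_n(y)|}{|\sin(\pi n\cdot\alpha/2)|}\le Ce^{-|y|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transit}]\leavevmode
\step{1}{Thresholding}
Put $\tilde r_j=(r_j-m/(2M))_+$. Then $\|\tilde r\|_1\ge m/2$, so $a=\tilde r/\|\tilde r\|_1$ and its cumulative sums $F_0,\dots,F_M$ are Lipschitz on $T$.

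\step{2}{Generic quantile levels}
For any indices $j_0,\dots,j_{d'}$, the image of $T$ under $(F_{j_0},\dots,F_{j_{d'}})$ is a null set in $\R^{d'+1}$, because it is a Lipschitz image of a subset of $\R^{d'}$. There are finitely many choices of indices. We can therefore choose $u_k\in(\frac{k-1}n,\frac kn)$, $1\le k\le n$, so that at every $t$ at most $d'$ of the numbers
\[
\Delta_k(t)=\min_{0\le j\le M}|u_k-F_j(t)|
\]
vanish. Consider the set of $t$ at which at least $d'+1$ of them are at most $2\delta$. These sets are compact and decrease to the empty set as $\delta\downarrow0$. Fix $\delta>0$ for which the set is empty and every $[u_k-\delta,u_k+\delta]$ lies in $[0,1]$.

\step{3}{Allocation}
Using \eqref{eq:window}, define
\[
\mu_k=\bar\zeta\big(a;[u_k-\delta,u_k+\delta]\big),\qquad
\chi_{kj}=\min\Big\{1,\ \frac1\delta\big(\min\{u_k-F_{j-1},F_j-u_k\}-\delta\big)_+\Big\},
\]
and $\pi_j=w\sum_k\chi_{kj}$. All these functions are Lipschitz. If $\chi_{kj}>0$, then the $k$th window lies in $(F_{j-1},F_j)$, so $\mu_k=\zeta_j$. For each $k$ this happens for at most one $j$. This proves the inequality between measures and the bound $\|\pi\|_1\le nw$. If $\Delta_k>2\delta$, then $\chi_{kj}=1$ for some $j$, so $\|\pi\|_1\ge(n-d')w$.

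If $a_j=0$, then $\pi_j=0$. Otherwise $r_j=\tilde r_j+m/(2M)$. At most $na_j+2$ of the $u_k$ lie in $(F_{j-1},F_j)$, so
\[
\pi_j\le\frac m2a_j+\frac mn\le\tilde r_j+\frac m{2M}=r_j.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general} and of Theorem~\ref{thm:main}(a) for equal weights}\label{app:equal}

\begin{proof}\leavevmode
\step{1}{The mixture}
Let $\mathcal I=\{i\in\Z^p:|\sigma i|_\infty\le R+2\sigma\}$ and $N=|\mathcal I|\le C(1+R/\sigma)^p$. For $\theta>0$ put
\begin{equation}\label{eq:floor}
\tilde a_i=\lambda_i(f)_++\theta,\qquad
Z=\sum_{i\in\mathcal I}\tilde a_i,\qquad
S=\sum_{i\in\mathcal I}\tilde a_i\,\psi_\sigma(\cdot-\sigma i).
\end{equation}
By Lemma~\ref{lem:spline}, $N\theta\le Z\le1+\delta$, where $\delta=C\omega_3(f,\sigma)+N\theta$. Thus $a=\tilde a/Z$ is Lipschitz in $f\in L^1$.

List the sites $\sigma i$, $i\in\mathcal I$, in any fixed order. Take $n=K$ windows and set $\mu_k(f)=\bar\zeta(a;J_k)+\sigma z_k$. These maps are Lipschitz. Let $q$ be the resulting equal-weight mixture. Keep only the components in the blocks \eqref{eq:blocks}, and apply Lemma~\ref{lem:offsets} to each block. Since $\psi(y)\le Ce^{-|y|}$, we obtain
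\begin{equation}\label{eq:eqlower}
q\ge\frac SZ-\mathcal E,\qquad
\mathcal E(y)=\frac C{K\sigma^p}\sum_{i\in\mathcal I}e^{-|y/\sigma-i|}.
\end{equation}
Here $\|\mathcal E\|_1\le CN/K$ and $\|\mathcal E\|_\infty\le C/(K\sigma^p)$, with constants that depend only on $p$.

\step{2}{Arbitrary densities}
Take $\theta=1/K$. By \eqref{eq:eqlower}, $(f-q)_+\le\delta f+(f-S)_++\mathcal E$. For $i\notin\mathcal I$, the coefficient $\lambda_i(f)$ involves only points with $|t|_\infty>R$. Therefore
\[
\int(f-S)_+\le\|f-\mathcal Qf\|_1+\sum_{i\notin\mathcal I}|\lambda_i(f)|
\le C\omega_3(f,\sigma)+C\int_{|t|_\infty>R}f .
\]
Integrating $(f-q)_+$ proves the inequality in Proposition~\ref{prop:general}.

If $x\mapsto f_x$ is $L^1$-continuous, its image is compact in $L^1$. The moduli and tails then tend to zero uniformly in $x$ as $\sigma\to0$ and $R\to\infty$. The means $\mu_k(f_x)$ are continuous in $x$, so $E_K^{\mathrm{eq}}(f;\TV)\to0$. Conversely, every model \eqref{eq:model} is $L^1$-continuous in $x$, and so is any uniform limit of such models.

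\step{3}{H\"older densities}
Let $f\in\F$, $R=1$, $\sigma\le1$ and $\theta=A\sigma^{s+p}$, with $A\ge1$ to be chosen. Now $\lambda_i(f)=0$ outside $\mathcal I$, and $\sum_{i\in\mathcal I}\psi_\sigma(y-\sigma i)\ge c\sigma^{-p}$ on $[-1,1]^p$. Lemma~\ref{lem:spline} gives
\begin{equation}\label{eq:dom}
S\ge f+(cA-C)\sigma^s\quad\text{on }[-1,1]^p,\qquad Z\le1+CA\sigma^s,
\end{equation}
with $c,C$ independent of $A$.

Choose $\sigma=K^{-1/(s+p)}$, so that $\|\mathcal E\|_\infty\le C'\sigma^s$. Fix $A$ with $cA\ge C+2C'$. For large $K$ we have $Z\le2$, and \eqref{eq:eqlower} and \eqref{eq:dom} give $Zq\ge f$ on the support of $f$. Hence $\Dmax(f,q)\le CA\sigma^s=CA\,\eps_K^{\mathrm{eq}}$. Apply this to each $f_x$. For bounded $K$, it suffices to take $q_x=\varphi$ and enlarge the constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) for shared weights}\label{app:shared}

\begin{proof}
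Let $\eps$ be small, and put $L=\log(1/\eps)$ and $\sigma=\eps^{1/s}\le\frac14$. We construct a mixture with standard deviation $\tau=\sigma/\sqrt2$ and $\Dmax$ error at most $C\eps$. Until Step~5, all objects are functions of a density $f\in\F$. The class $\F$ is compact in $L^1$ by the Arzel\`a--Ascoli theorem.

\step{1}{A dominating lattice mixture}
Use \eqref{eq:floor} with $R=1$ and $\theta=A\sigma^{s+p}$. By \eqref{eq:dom}, a fixed large $A$ gives $S\ge f$ and $Z\le1+C\eps$. We have $S=\varphi_\sigma*\gamma$, where
\[
\gamma=\sum_{i\in\mathcal I}\tilde a_iB_\sigma(\cdot-\sigma i)\ge0
\]
has integral $Z$ and is supported in $[-2,2]^p$.

Let $h=\sigma/\sqrt L$, and let $\zeta_1,\dots,\zeta_M$ be the points of $h\Z^p\cap[-3,3]^p$. Then $M\asymp h^{-p}=\eps^{-p/s}L^{p/2}$. For $v\ge\sigma/2$, Poisson summation gives, uniformly in $t$,
\begin{equation}\label{eq:poisson}
\Big|h^p\sum_{\zeta\in h\Z^p}\varphi_v(\zeta-t)-1\Big|\le\sum_{n\in\Z^p\setminus\{0\}}e^{-\pi^2L|n|^2/2}\le C\eps .
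\end{equation}
For $|z|\ge1$ we have $\varphi_{\sigma/2}(z)\le Ce^{-c/\sigma^2}\varphi_\sigma(z)$. So, when $v=\sigma/2$ and $|t|_\infty\le2$, omitting the lattice points outside $[-3,3]^p$ changes the sum in \eqref{eq:poisson} by $O(\eps)$.

Put $b_j^0=h^p(\varphi_\tau*\gamma)(\zeta_j)$. By \eqref{eq:poisson}, $\sum_jb_j^0\le1+C\eps$. The identity
\[
\varphi_\tau(\zeta-t)\,\varphi_\tau(y-\zeta)=\varphi_\sigma(y-t)\,\varphi_{\sigma/2}\big(\zeta-\tfrac{y+t}2\big)
\]
shows that $\sum_jb_j^0\varphi_\tau(y-\zeta_j)\ge(1-C\eps)S(y)$ on $[-1,1]^p$. With $b=b^0/(1-C\eps)$, we get
\begin{equation}\label{eq:lattice}
f\le\sum_{j=1}^Mb_j(f)\,\varphi_\tau(\cdot-\zeta_j),\qquad 1\le\|b(f)\|_1\le1+C\eps .
\end{equation}
The map $b$ is $L^1$-continuous, and its formula makes sense for any bounded measurable function. Since $|\lambda_i(g)|\le C\sigma^p\|g\|_\infty$ and $\sum_iB(\cdot-i)=1$,
\begin{equation}\label{eq:lip}
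|b_j(g)-b_j(g')|\le\frac CM\|g-g'\|_\infty .
\end{equation}

\step{2}{Finite-dimensional descriptions}
Let $m_l=(3/4)^l$, and let $\ell\le CL$ be the first index with $m_\ell\le\eps$. For $0\le l<\ell$, divide $[-1,1]^p$ into congruent cubes of side comparable to $m_l^{1/s}$. On each cube, let $P_lf$ be the $L^2$ projection of $f$ onto polynomials of degree at most two. Set $P_lf=0$ outside $[-1,1]^p$.

These projections are uniformly bounded in the supremum norm, so $\|f-P_lf\|_\infty$ is at most a constant times the $s$th power of the side. We take the side to be a small enough multiple of $m_l^{1/s}$ that, by \eqref{eq:lip}, $b_j^{(l)}:=b_j(P_lf)-m_l/(4M)$ satisfies
\begin{equation}\label{eq:coarse}
b_j(f)-\frac{m_l}{2M}\le b_j^{(l)}\le b_j(f).
\end{equation}
Let $t_l(f)\in\R^{d_l}$ list the coefficients of $P_0f,\dots,P_lf$. Then $d_l\le Cm_l^{-p/s}$, and $t_l$ is $L^1$-continuous. The set $T_l=t_l(\F)$ is compact, and $b^{(l)}$ is a Lipschitz function of $t_l$. For $i<l$, $t_i$ is a coordinate projection of $t_l$.

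\step{3}{The rounds}
Put
\[
\Gamma=\sum_{l<\ell}\sqrt{d_lm_l},\qquad
n_l=2M+\Big\lceil\frac{\Gamma\sqrt{d_lm_l}}{\eps}\Big\rceil .
\]
Round $l$ uses $n_l$ components of weight $m_l/(4n_l)$. Inductively, we construct nonnegative vectors $\pi^{(l)}$, Lipschitz in $t_l$, with $\|\pi^{(l)}\|_1\le m_l/4$ and $\sum_{i\le l}\pi^{(i)}\le b(f)$. Given the earlier rounds, let
\[
r=\Big(b^{(l)}-\sum_{i<l}\pi^{(i)}\Big)_+ .
\]
This is a Lipschitz function on $T_l$. By \eqref{eq:coarse} and induction, $r\le b(f)-\sum_{i<l}\pi^{(i)}$. Since $\sum_{i<l}m_i/4=1-m_l$,
\[
\|r\|_1\ge1-\frac{m_l}2-(1-m_l)=\frac{m_l}2 .
\]
Lemma~\ref{lem:transit}, with $m=m_l/2$ and $n=n_l$, supplies $\pi^{(l)}\le r$ and the means for round $l$. This completes the induction. The lemma also gives
\[
\sum_{l<\ell}\|\pi^{(l)}\|_1\ge1-m_\ell-\sum_{l<\ell}\frac{d_lm_l}{4n_l}\ge1-\frac54\eps .
\]

\step{4}{Covering the remainder}
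The vector $v=b(f)-\sum_{l<\ell}\pi^{(l)}$ is nonnegative and continuous in $f$, and $\|v\|_1\le C_1\eps$ for a constant $C_1$. Define the probability vector
\[
a_j=\frac{v_j}{2C_1\eps}+\frac1M\Big(1-\frac{\|v\|_1}{2C_1\eps}\Big)\ \ge\ \frac{v_j}{2C_1\eps}+\frac1{2M}.
\]
Add $n=4M$ components with weights $2C_1\eps/n$ and means $\bar\zeta(a;J_k)$. By \eqref{eq:blocks}, they put weight at least $(na_j-2)\,2C_1\eps/n\ge v_j$ at $\zeta_j$.

All the components together now put weight at least $b_j(f)$ at each $\zeta_j$. Their weights do not depend on $f$ and sum to $W=1-m_\ell+2C_1\eps$. Divide the weights by $W$. By \eqref{eq:lattice}, the resulting mixture $q$ satisfies $f\le Wq\le(1+C\eps)q$.

\step{5}{Counting components}
Composing with $x\mapsto f_x$ gives a model of the form \eqref{eq:model} with at most $CML+\Gamma^2/\eps$ components. For $l<\ell$ we have $d_lm_l\le Cm_l^{1-p/s}$ and $m_l>\eps$, so
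\[
\Gamma^2\le C\times
\begin{cases}
1,&s>p,\\
L^2,&s=p,\\
\eps^{1-p/s},&s<p.
\end{cases}
\]
Note that $L^2\le L^{1+p/2}$ for $p\ge2$. Unless $s=p=1$, the number of components is therefore at most
\begin{equation}\label{eq:count}
C\big(\eps^{-1}+\eps^{-p/s}L^{1+p/2}\big).
\end{equation}

If $s=p=1$, replace Step~2 as follows. Take $T_l=\X$, $t_l=x$ and $d_l=d$ for all $l$. By uniform approximation of continuous functions on $\X$, choose a Lipschitz map $\tilde b$ with $b_j(f_x)-\eps/(2M)\le\tilde b_j(x)\le b_j(f_x)$, and set $b^{(l)}=\tilde b$. Then \eqref{eq:coarse} holds, and Steps~3 and~4 apply with all objects regarded as functions of $x$. Now $\Gamma^2\le Cd$, so \eqref{eq:count} holds with a constant that also depends on $d$.

For large $K$, take $\eps=C'\eps_K^{\mathrm{sh}}$ with $C'\ge1$ large. Then $L\le\log K$, and \eqref{eq:count} is at most $K$. Split one component into copies to obtain exactly $K$. Bounded $K$ is handled as before.
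\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}(b)}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]\leavevmode
\step{1}{The variance is small}
Let $\tau=\min\{\sigma,\frac1{16}\}$. Take $r=\tau$ if $\beta\le3$, and $r=1$ otherwise. Write $f=f_{-r}$ and $q=q_{-r}$. The set
\[
\mathcal Z=Q_2\cap\big(\pi r\Z\times(\tau\Z)^{p-1}\big)
\]
is $\tau$-separated and has cardinality $\asymp r^{-1}\tau^{1-p}$. For $0<\delta\le1$, the functions
\[
u_\delta(y)=\sum_{z\in\mathcal Z}\mathbf 1\{|y-z|\le\delta\tau\},\qquad
u_*(y)=\sum_{z\in\mathcal Z}e^{-|y-z|/\tau}
\]
are bounded by $C$.

Let $z\in\mathcal Z$. For $|y-z|\le\tau$ we have $f(y)\asymp r^{\beta-2}(y_1-z_1)^2$. For all $y$ we have $f(y)\le Cr^{\beta-2}|y-z|^2+C|y-z|^3$, where the last term bounds $g_0$. Both choices of $r$ satisfy $\tau\le r^{\beta-2}$ and $r^{\beta-3}\tau^3=\tau^s$. It follows that
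\begin{equation}\label{eq:masses}
\int u_\delta f\asymp\delta^{p+2}\tau^s,\qquad \int u_*f\le C\tau^s .
\end{equation}

For each $\vartheta\in(0,1)$ there is $A_\vartheta$ such that every $Y\sim\mathcal N(\mu,\tau^2I_p)$ satisfies, for all $z$ and all $\delta\in(0,1]$,
\[
\mathbb P(|Y-z|\le\tau)\le A_\vartheta\,\delta^{-p}\,\mathbb P(|Y-z|\le\delta\tau)+\vartheta\,\mathbb E\,e^{-|Y-z|/\tau}.
\]
To see this, put $t=|\mu-z|/\tau$. For $t\ge1$, the left side is at most $Ce^{-(t-1)^2/2}$ and the expectation is at least $ce^{-t}$. So the second term suffices when $t\ge t_0(\vartheta)$. For smaller $t$, the density of $Y$ varies on the ball $|y-z|\le\tau$ by a factor bounded in terms of $\vartheta$, and the first term suffices.

Since $\tau\le\sigma$, the density $q$ is a mixture, possibly continuous, of such Gaussians. Hence $\int u_1q\le A_\vartheta\delta^{-p}\int u_\delta q+\vartheta\int u_*q$. Combining this with \eqref{eq:test} and \eqref{eq:masses} gives
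\[
c\tau^s\le C(A_\vartheta\delta^2+\vartheta)\tau^s+C(1+A_\vartheta\delta^{-p})\eps .
\]
Choose first $\vartheta$ and then $\delta$ small, to obtain $\tau^s\le C\eps$. For small $\eps_0$ this forces $\tau<\frac1{16}$, so $\tau=\sigma$. This proves (i).

\step{2}{Deconvolution on a plateau}
Fix a Schwartz probability density $\kappa$ with $\kappa(0)>0$ whose Fourier transform is supported in the unit ball. For example, normalize the squared modulus of the Fourier transform of a nonnegative smooth bump supported in the ball of radius $\frac12$. Choose $c_2\in(0,\frac1{16})$ with $\kappa\ge c_2$ on $\{|y|\le c_2\}$.

Let $h=\sigma/\Lambda$, and define $V$ by $\widehat V(\xi)=\widehat\kappa(\xi)e^{\Lambda^2|\xi|^2/2}$, with the convention $\widehat\varphi(\xi)=e^{-|\xi|^2/2}$. Then $\int V=1$ and $V_h*\varphi_\sigma=\kappa_h$. The derivatives of $\widehat V$ up to order $p+4$ are bounded by $Ce^{\Lambda^2}$, so
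\[
\int(1+|y|^3)\,|V(y)|\,dy\le Ce^{\Lambda^2}.
\]

Put $\nu=\sum_kw_k\delta_{\mu_k(\rho)}$, so that $\kappa_h*\nu-c_1\rho=V_h*(q_\rho-c_1\rho)$. Taking $c_0\le1$, we have $\eps\le\rho$. On $Q_4$ we have $f_\rho=c_1\rho$, and the Cauchy--Schwarz inequality gives
\[
\int_{Q_4}|q_\rho-c_1\rho|\le\sqrt\eps\,(2\sqrt\rho+\sqrt\eps)\le3\sqrt{\eps\rho}.
\]
The part of $q_\rho-c_1\rho$ outside $Q_4$ contributes at most $C\int_{|y|\ge1/16}|V_h|\le Ce^{\Lambda^2}h^3$ to the $L^1(Q_3)$ norm of the convolution. By (i), $h^3\le\sigma^s\le C\eps$. Therefore
\begin{equation}\label{eq:flat}
\int_{Q_3}|\kappa_h*\nu-c_1\rho|\le Ce^{\Lambda^2}\sqrt{\eps\rho}\le C\sqrt{c_0}\,\rho ,
\end{equation}
with $C$ independent of $c_0$.

\step{3}{Light components carry the plateau}
We have $\int_{Q_1}\kappa_h*\nu\le\nu(Q_2)+Ch^3$. With \eqref{eq:flat}, this gives $\nu(Q_2)\ge(c_1|Q_1|-C\sqrt{c_0})\rho$.

Call component $k$ \emph{heavy} if $\mu_k(\rho)\in Q_2$ and $w_k>2c_1\rho h^p/c_2$. Let $\Omega\subset Q_3$ be the union of the balls of radius $c_2h$ about the heavy means. On $\Omega$ we have $\kappa_h*\nu\ge2c_1\rho$, and thus $\kappa_h*\nu\le2(\kappa_h*\nu-c_1\rho)$. By \eqref{eq:flat},
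\[
\Big(\int_{|y|\le c_2}\kappa\Big)\sum_{k\text{ heavy}}w_k\le\int_\Omega\kappa_h*\nu\le C\sqrt{c_0}\,\rho .
\]
For small $c_0$, the components with means in $Q_2$ that are not heavy have total weight at least $c_1|Q_1|\rho/2$. This proves (ii).

\step{4}{A component crosses the gap}
The half-space $\{y_1\ge-\frac58\}$ has $f_0$-mass zero, so it has $q_0$-mass at most $\eps$. The components whose means lie in it at $x=0$ therefore have total weight at most $2\eps$. The same holds for $\{y_1\le-\frac58\}$ at $x=1$. The remaining components have total weight at least $1-4\eps\ge\frac12$, so one of them has weight at least $1/(2K)$.

By continuity, the mean of this component lies on $\{y_1=-\frac58\}$ at some $\rho\in[0,1]$. Since $\sigma<\frac1{16}$, it then puts at least half its mass in the slab $\{-\frac34<y_1<-\frac12\}$, where $f_\rho$ vanishes. Thus $\eps\ge1/(4K)$, which is (iii).
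\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Identify a segment in $\X$ with $[-1,1]$, and extend \eqref{eq:hard} to $\X$ by nearest-point projection. Fix a model \eqref{eq:model} and let $\eps=\sup_x\Hel(f_x,q_x)>0$. The sequences $\eps_K^\bullet$ are bounded, so we may assume that $\eps$ is smaller than any given constant.

For equal weights, apply Lemma~\ref{lem:lower}(ii) with $\Lambda=1$ and $\rho=\eps/c_0$. At least one component satisfies the weight bound. By (i), $1/K\le C\eps\sigma^p\le C\eps^{1+p/s}$, which is the claim.

For shared weights, put $L=\log(1/\eps)$, $\Lambda=\sqrt{L/8}$ and $h=\sigma/\Lambda$. Since $e^{2\Lambda^2}\eps=\eps^{3/4}$, part (ii) applies to every $\rho=2^{-j}\in[\sqrt\eps,1]$. There are at least $cL$ such $j$. Divide each conclusion by $\rho$, add them, and sum a geometric series:
\[
cL\le\sum_{k=1}^K\ \sum_{j\ge0:\ 2^jw_k\le Ch^p}2^jw_k\le2CKh^p .
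\]
By (i), $K\ge c\,\eps^{-p/s}L^{1+p/2}$. If $\eps\le K^{-s/(2p)}$, then $L\ge c\log K$, and hence
\[
\eps\ge c\big(K^{-1}(\log K)^{1+p/2}\big)^{s/p}.
\]
If $\eps>K^{-s/(2p)}$, this bound holds directly. Part (iii) supplies the term $1/K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

\begin{proof}\leavevmode
\step{1}{Bumps lighter than one component}
Let $n$ be the least positive integer for which $r=1/(2n+2)$ satisfies $r^{\beta+p}\le c_3/K$, where $c_3$ is a small constant. Put $I=\bigcup_{j=1}^n[2jr,(2j+1)r]$ and $G=[r,1]\setminus I$. For a fixed smooth density $\chi$ supported in $[0,1]^p$, define
\[
f(y)=(1-m)\,g_0(y)+r^\beta\sum_{j\in\{1,\dots,n\}^p}\chi(y/r-2j),\qquad m=n^pr^{\beta+p}\asymp r^\beta .
\]
Then $f\in\F$ for $H\ge H_0(p,\beta)$, and $\int_{I^p}f=m$. Let $q$ be the given mixture and $\eps=\Hel(f,q)$. The set $G^*=\{y:y_i\in G\text{ for some }i\}$ has $f$-mass zero, so $\int_{G^*}q\le\eps$.

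\step{2}{Narrow components}
Call a component \emph{narrow} if its mean lies in $I^p$ and all its marginal standard deviations are less than $r$. Suppose there are $n_1$ of them. By Chebyshev's inequality, each puts at least half its mass in the cube of half-side $\sqrt{2p}\,r$ about its mean. Let $\Omega$ be the union of these cubes. For small $c_3$, it misses the support of $g_0$, and
\[
\int_\Omega f\le Cn_1r^{\beta+p}\le\frac{n_1}{8K},\qquad \int_\Omega q\ge\frac{n_1}{2K}.
\]
By \eqref{eq:test}, $n_1/K\le8\eps$.

\step{3}{Other components}
Any other component has a marginal law $P$ whose mean lies outside $I$ or whose standard deviation is at least $r$. Each interval of $I$ has an adjacent interval of $G$, of the same length, on both sides. If it does not contain the mean, reflection shows that its $P$-mass is at most that of the adjacent interval on the side of the mean. If it contains the mean, the standard deviation is at least $r$, and its $P$-mass is at most $e^2$ times that of either neighbor. So $P(I)\le2e^2P(G)$.

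The component therefore gives $I^p$ at most $2e^2$ times the mass it gives $G^*$. Summing over all components, $\int_{I^p}q\le(8+2e^2)\eps$. By \eqref{eq:test}, $\eps\ge cm\ge cK^{-\beta/(\beta+p)}$.
\end{proof}

\subsection{The comparison rows of Table~\ref{tab}}\label{app:compare}

For discontinuous means, run Steps~3 and~4 of Appendix~\ref{app:shared} separately for each $f$, with $T_l$ a single point, $d_l=0$ and $b^{(l)}=b(f)$. Then $n_l=2M$, so the weights still do not depend on $f$, and there are $O(ML)$ components. The lower bound $K\ge c\,\eps^{-p/s}L^{1+p/2}$ in Appendix~\ref{app:lower} did not use continuity.

For input-dependent weights, normalizing \eqref{eq:lattice} gives a mixture with $M\asymp\eps^{-p/s}L^{p/2}$ fixed means and continuous weights. The proofs of Lemma~\ref{lem:lower}(i) and (ii) each examine the mixture at one input only, so they remain valid with $w_k(\rho)$ in place of $w_k$. Taking $\rho=1$ and $\Lambda=\sqrt{L/8}$ gives $c\le CK(\sigma/\Lambda)^p$, and hence $K\ge c\,\eps^{-p/s}L^{p/2}$.

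\end{document}
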